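# Dense-Block Fraud Detection When Fraudsters Frame Honest Users

Claude

*Autonomous unpublished manuscript*

When a platform bans the accounts in suspiciously dense blocks, how many honest users can a fraudster get banned as well? FRAUDAR guarantees that camouflage never lowers the score of a fraudulent block. We show that camouflage has a second use, *framing*: one fake account can make FRAUDAR return a block containing arbitrarily many honest users.

We study ban policies that must leave no block of score above a level $L\ge1$, when the honest users alone form no block of score above $L/\beta$, with $\beta>1$. Edge weights are at most 1 and node weights are zero. We prove that (a) for unit or logarithmic weights, every policy under which a ring's camouflage never helps any of its members allows unbounded framing; (b) a deterministic near-linear-time policy bans at most $1/(\beta-1)$ honest users per fake account, and for infinitely many constant $L$ no polynomial-time policy does better unless NP = RP; and (c) when $L$ is large compared with the logarithm of the graph size, a randomized variant achieves $(\sqrt\beta-\sqrt{\beta-1})^2$ in expectation, which is asymptotically optimal among all policies. The upper bounds lose an arbitrarily small factor $1+\epsilon$.

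**Additional Key Words and Phrases:** Fraud detection, densest subgraph, false positives, vertex deletion

## 1. INTRODUCTION

Suppose a fraudster knows that his accounts will be caught. What else can he make the detector do? His accounts may follow anyone, so he can point them at the objects that honest users follow and build a dense block around those users.

Hooi et al. [2017] call such edges *camouflage* and treat them as a way of hiding. Their method, FRAUDAR, uses a score that camouflage cannot decrease, and it bounds the fraud that can go unnoticed. That bound does not say who else gets flagged.

We ask for the exchange rate: **if every high-scoring block must be broken up, how many honest users must be banned per fake account?** The answer depends on the *slack* $\beta>1$, the ratio between the score $L\ge1$ that the platform tolerates and the highest score that honest users reach by themselves. We use FRAUDAR's metrics, with edge weights at most 1 and no node weights. Our contributions are the following.

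- *Impossibility*: FRAUDAR allows unbounded framing. For unit or logarithmic weights, so does every policy under which a ring's camouflage never lowers a member's chance of being banned (Theorem 5.1).
- *Algorithm*: TOLLBOOTH runs in near-linear time and is not told $\beta$. Up to factors $1+\epsilon$, it bans at most $1/(\beta-1)$ honest users per fake account deterministically (Theorem 4.5). If $L=\Omega(\epsilon^{-2}\log(n/\epsilon))$, where $n$ is the number of objects, a randomized variant achieves
$$\gamma(\beta)=\big(\sqrt\beta-\sqrt{\beta-1}\big)^2$$
in expectation (Theorem 4.6). For example, $\gamma(2)\approx0.17$.
- *Optimality*: no policy beats $\gamma(\beta)$ as $L\to\infty$ (Theorem 5.2). For infinitely many constant $L$, no polynomial-time policy beats $1/(\beta-1)$ unless NP = RP (Theorem 5.3).
- *Role of collusion*: if edge weights are fixed in advance, a polynomial-time policy can bound framing while ensuring that no account gains from its *own* camouflage (Theorem A.1).

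## 2. BACKGROUND AND RELATED WORK

**Dense-Block Detection:** FRAUDAR adapts the peeling algorithm of Charikar [2000] to degree-dependent edge weights. Later systems make peeling incremental or parallel [Jiang et al. 2022, 2025] and keep its guarantee on the score. Hooi et al. [2017, Appendix B] give coreness conditions for perfect precision, but an attacker need not respect them. We know of no earlier worst-case bound on honest bans per fake account for these metrics that tends to zero with the slack.

**Density Deletion:** The closest algorithmic work asks for the fewest vertices whose removal brings the maximum density down to a target. Its parameterized complexity is an active topic [Raupach et al. 2026; Miclăuş et al. 2026]. Chandrasekaran et al. [2025] prove logarithmic hardness of approximation. They also round a linear program to exceed the target by a factor $\beta$ at cost $2\beta/(\beta-1)$ times the optimum.

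Their theorem covers general graphs with vertex costs. When only users may be deleted, a one-sided analysis of their rounding would save the factor 2. For that case we obtain the factor $\beta/(\beta-1)$ in near-linear time and prove it tight (Corollary 4.7 and Theorem 5.3). An approximation factor is always at least 1, however, so it cannot give a framing bound that tends to zero.

**Filtering and Pricing:** Charging wrong deletions to right ones underlies the covering algorithm of Bar-Yehuda and Even [1981], the outlier filter of Diakonikolas et al. [2016], and the sampling algorithm of Chandrasekaran et al. [2025]. Multiplicative prices are standard in packing [Awerbuch et al. 1993; Garg and Könemann 2007], and equal budgets come from proportional fairness [Kelly et al. 1998]. Fair-packing solvers [Criado et al. 2021] approximate total utility. We need an error proportional to the number of fake accounts, so we analyze the prices directly.

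**Monotone Mechanisms:** Our impossibility proof uses symmetrization, as do the cost-sharing lower bounds of Immorlica et al. [2008]. Appendix A uses marginal contributions in the manner of Cole et al. [2013].

Table I summarizes the comparison.

Table I. Honest Users Banned per Fake Account at Slack $\beta$, Ignoring Factors $1+\epsilon$

| Method | Guarantee | Time | Remark |
|---|---|---|---|
| FRAUDAR | unbounded | near-linear | |
| Chandrasekaran et al. | $2\beta/(\beta-1)$ | linear program | counts all bans |
| TOLLBOOTH-D | $1/(\beta-1)$ | near-linear | any $L\ge1$ |
| TOLLBOOTH-R | $\gamma(\beta)\sim1/(4\beta)$ | near-linear | large $L$, in expectation |

## 3. PROBLEM DEFINITION

Let $G=(\mathcal U\cup\mathcal W,\mathcal E)$ be a bipartite graph with $m$ users and $n$ objects, and let $\mathcal V=\mathcal U\cup\mathcal W$. Edges have weights $c_{ij}\in(0,1]$, and $c_{ij}=0$ for non-edges. A *column weighting* sets $c_{ij}=h(d_j)$, where $d_j$ is the degree of object $j$. FRAUDAR uses $h(d)=1/\ln(d+5)$. Weights are computed on the observed graph and are not recomputed after bans.

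Write $c_i(\mathcal B)=\sum_{j\in\mathcal B}c_{ij}$. The *score* of a nonempty block of users $\mathcal A$ and objects $\mathcal B$ is
$$g(\mathcal A\cup\mathcal B)=\frac{\sum_{i\in\mathcal A}c_i(\mathcal B)}{|\mathcal A|+|\mathcal B|}.$$
A set of users is *$t$-sparse* if every block whose users lie in that set has score at most $t$.

*Attack Model.* The users consist of an honest set $\mathcal H$ and a fake set $\mathcal F$, which includes hijacked accounts. We assume only that $\mathcal H$ is $\tau$-sparse for some *honest level* $\tau>0$. Fake accounts may be arbitrarily numerous and may have arbitrary edges. The attacker knows the graph and the policy, but not the policy's random choices.

*Desired Properties.* A policy must stop fraud on every input, and it should harm few honest users.

*Definition 3.1.* A *policy of level $L$* maps each graph to a possibly random set $\mathcal K$ of kept users that is always $L$-sparse. All other users are banned. The policy has *framing ratio at most $r$ at honest level $\tau$* if
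$$\mathbb E\,|\mathcal H\setminus\mathcal K|\le r\,|\mathcal F|$$
for every graph and every $\tau$-sparse $\mathcal H$, where $\mathcal F=\mathcal U\setminus\mathcal H$.

In particular, a policy with a finite ratio bans nobody when there are no fake accounts. Hooi et al. define camouflage resistance for scores. Its counterpart for decisions is as follows.

*Definition 3.2.* A policy is *camouflage-resistant* if, for every block $(\mathcal A,\mathcal B)$, adding edges from $\mathcal A$ to objects outside $\mathcal B$ never lowers the ban probability of a member of $\mathcal A$.

PROBLEM DEFINITION 1. *Find the smallest framing ratio of a level-$L$ policy at honest level $L/\beta$, and attain it in near-linear time.*

## 4. PROPOSED METHOD

TOLLBOOTH puts a price on every object and gives every user the same budget. Users pay for their edges, and prices rise with demand. Honest users cannot sustain high prices by themselves, so whatever they pay can be charged to the limited budgets of the fake accounts.

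### 4.1. From Blocks to Prices

We first rewrite sparsity so that it is additive over users. Let $z_+=\max(z,0)$.

LEMMA 4.1. *A set $\mathcal A$ is $t$-sparse if and only if $\sum_{i\in\mathcal A}(c_i(\mathcal B)-t)_+\le t|\mathcal B|$ for all $\mathcal B\subseteq\mathcal W$.*

PROOF. A block $(\mathcal A',\mathcal B)$ has score at most $t$ exactly when $\sum_{i\in\mathcal A'}(c_i(\mathcal B)-t)\le t|\mathcal B|$. Over $\mathcal A'\subseteq\mathcal A$, the left side is maximized by taking the positive terms. □

Put $\phi_i(\mathcal B)=(c_i(\mathcal B)-L)_+$. A *bundle* for user $i$ is a vector $x$ with
$$0\le x_j\le c_{ij}\quad\text{and}\quad\sum_j(c_{ij}-x_j)\le L.$$
Thus up to $L$ units of her edge weight are waived. Her bundles form a convex set.

Given prices $\pi\in\mathbb R_{\ge0}^{\mathcal W}$, her *cheapest bundle* is obtained by ordering her edges by decreasing price and waiving the first $L$ units of weight, or all of it if she has less. Its cost $\langle\pi,x\rangle$ is denoted $q_i(\pi)$.

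LEMMA 4.2.

(a) *$q_i(\pi)$ is nondecreasing in every price.*

(b) *If $\mathcal H$ is $\tau$-sparse and $\tau\le L$, then $\sum_{i\in\mathcal H}q_i(\pi)\le\tau\|\pi\|_1$.*

(c) *If the users in $\mathcal K$ have bundles $x_i$ with $\sum_{i\in\mathcal K}x_{ij}\le L$ for all $j$, then $\mathcal K$ is $L$-sparse.*

PROOF. Let $\mathcal B_s=\{j:\pi_j>s\}$. The edges into $\mathcal B_s$ come first in the order, so the cheapest bundle puts total weight exactly $\phi_i(\mathcal B_s)$ on $\mathcal B_s$. Hence
$$q_i(\pi)=\int_0^\infty\phi_i(\mathcal B_s)\,ds,$$
which gives (a). Lemma 4.1 gives $\sum_{i\in\mathcal H}\phi_i(\mathcal B_s)\le\tau|\mathcal B_s|$, and integrating proves (b). For (c), every bundle satisfies $\phi_i(\mathcal B)\le\sum_{j\in\mathcal B}x_{ij}$. Sum over $\mathcal K$ and apply Lemma 4.1. □

### 4.2. Algorithm

Fix $L\ge1$ and $\epsilon\in(0,1]$, and set
$$\eta=\frac{\epsilon}{20},\qquad \kappa=\frac{L}{1+\epsilon/2},\qquad \pi_0=\frac{\epsilon\eta}{3\kappa n},\qquad \Lambda=n+\frac{m}{\kappa\pi_0},\qquad T=\Big\lceil\frac{\ln\Lambda}{\eta^2}\Big\rceil .$$
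The two variants differ in their budgets. In variant D, a user has one unit of money for the whole run. In variant R, she has one unit for each pass.

**ALGORITHM 1:** TOLLBOOTH

1. Set every price to $\pi_0$ and every user's balance to 1.
2. For $t=1,\dots,T$:
   - (a) In variant R, reset every balance to 1.
   - (b) For each user $i$ in turn:
     - compute her cheapest bundle $x_i^t$ at the current prices, and its cost $q_i^t$;
     - let $y_i^t\in[0,1]$ be the largest fraction of it that she can afford;
     - deduct $y_i^tq_i^t$ from her balance;
     - multiply each $\pi_j$ by $1+\eta y_i^tx_{ij}^t/\kappa$.
   - (c) Multiply every price by $1-\eta$.
3. Let $\bar y_i=\frac1T\sum_t y_i^t$ and $\bar x_i=\sum_t y_i^tx_i^t\big/\sum_t y_i^t$.
4. In variant D, keep the users with $\bar y_i=1$.
5. In variant R, keep each user independently with probability $\bar y_i$. Repeat this draw until $\sum_{i\in\mathcal K}\bar x_{ij}\le L$ for all $j$.

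Since $y_i^1>0$, the vector $\bar x_i$ is well defined, and it is a bundle by convexity. We say that user $i$ is *short* in pass $t$ if $y_i^t<1$.

*Scalability.* Weighted median selection finds a cheapest bundle in time linear in the user's degree. Since $\Lambda=n+60mn/\epsilon^2$, the passes take
$$O\big((|\mathcal E|+|\mathcal V|)\,\epsilon^{-2}\log(|\mathcal V|/\epsilon)\big)$$
arithmetic operations in total.

### 4.3. Theoretical Bounds

Let $\Pi_t$ be the sum of the prices in pass $t$ just before step 2(c). Let $P_t=\sum_iy_i^tq_i^t$ be the money spent in that pass. A payment of $p$ raises the sum of the prices by $\eta p/\kappa$, so
$$\Pi_1\le n\pi_0+\frac{\eta P_1}{\kappa},\qquad \Pi_t\le(1-\eta)\Pi_{t-1}+\frac{\eta P_t}{\kappa}\quad(t\ge2).\tag{1}$$
These hold with equality, but we use only the inequalities.

LEMMA 4.3. *In both variants, the load $\ell_j=\sum_i\bar y_i\bar x_{ij}$ of every object is at most $(1-\epsilon/6)L$.*

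PROOF. Each user spends at most 1 per pass, so $P_t\le m$. Induction in (1) gives $\Pi_t\le n\pi_0+m/\kappa=\Lambda\pi_0$.

Every update in step 2(b) multiplies $\pi_j$ by $1+u$ with $0\le u\le2\eta$, because $x_{ij}^t\le1$ and $\kappa\ge2/3$. These values of $u$ sum to $\eta T\ell_j/\kappa$. We have $\ln(1+u)\ge u/(1+2\eta)$ and $\ln(1-\eta)\ge-\eta/(1-\eta)$. Comparing the final price of $j$ with $\Lambda\pi_0$ therefore yields
$$\frac{\eta T\ell_j}{\kappa(1+2\eta)}-\frac{\eta T}{1-\eta}\le\ln\Lambda\le\eta^2T.$$
Since $\eta\le1/20$,
$$\ell_j\le\kappa(1+2\eta)\Big(\frac1{1-\eta}+\eta\Big)\le\kappa(1+5\eta)=L\,\frac{1+\epsilon/4}{1+\epsilon/2}\le\Big(1-\frac\epsilon6\Big)L.\qquad\square$$

The next lemma is the central step. It has no error term depending on the number of honest users.

LEMMA 4.4. *Let $\beta>1$, and let $\mathcal H$ be $\tau$-sparse with $(1+\epsilon)\beta\tau\le L$. In both variants, either no honest user is ever short, or*
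$$\sum_{i\in\mathcal H}\sum_t(\beta-y_i^t)\,q_i^t\;\le\;\sum_{i\in\mathcal F}\sum_t y_i^tq_i^t.\tag{2}$$

PROOF. Summing (1) over the passes gives $\eta\sum_t\Pi_t\le n\pi_0+\frac\eta\kappa\sum_tP_t$. By the choice of $\pi_0$, this is
$$\kappa\sum_t\Pi_t\le\sum_tP_t+\frac\epsilon3.$$
Let $Z=\sum_{i\in\mathcal H}\sum_tq_i^t$. Prices do not fall during step 2(b). Parts (a) and (b) of Lemma 4.2, applied at the end of that step, give $Z\le\tau\sum_t\Pi_t$. Also,
$$\kappa\ge\beta\tau\,\frac{1+\epsilon}{1+\epsilon/2}\ge\Big(\beta+\frac\epsilon3\Big)\tau.$$
Combining these three bounds,
$$\beta Z+\frac\epsilon3Z\le\sum_tP_t+\frac\epsilon3.$$
If some honest user is short, she has spent a full unit, so $Z\ge1$. Then $\beta Z\le\sum_tP_t$. Moving the honest users' payments to the left side gives (2). □

THEOREM 4.5. *For every $L\ge1$ and $\epsilon\in(0,1]$, TOLLBOOTH-D is a policy of level $L$. For every $\beta>1$, its framing ratio at honest level $L/((1+\epsilon)\beta)$ is at most $1/(\beta-1)$.*

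PROOF. Kept users have $\bar y_i=1$, so $\sum_{i\in\mathcal K}\bar x_{ij}\le\ell_j\le L$. By Lemma 4.2(c), $\mathcal K$ is $L$-sparse.

If no honest user is ever short, none is banned. Otherwise (2) holds, and its right side is at most $|\mathcal F|$. A banned user has spent exactly 1. Since $(\beta-y)q\ge(\beta-1)yq$, each banned honest user contributes at least $\beta-1$ to the left side. All other contributions are nonnegative. □

THEOREM 4.6. *Let $\epsilon\in(0,1]$. On graphs with $L\ge72\epsilon^{-2}\ln(2n/\epsilon)$, TOLLBOOTH-R is a policy of level $L$ and makes at most two draws in expectation. For every $\beta>1$, its framing ratio on these graphs at honest level $L/((1+\epsilon)\beta)$ is at most $(1+\epsilon)\gamma(\beta)$.*

PROOF. Write $\gamma=\gamma(\beta)$. Since $\sqrt\gamma+1/\sqrt\gamma=2\sqrt\beta$, we have $(1+\gamma)^2=4\beta\gamma$. So for every $y$,
$$\gamma(\beta-y)-y(1-y)=\Big(y-\frac{1+\gamma}2\Big)^2\ge0.$$
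When user $i$ is short in pass $t$, we have $q_i^t=1/y_i^t$, and this inequality gives
$$1-y_i^t\le\gamma\,(\beta-y_i^t)\,q_i^t.$$
The same bound is trivial when $y_i^t=1$. The right side of (2) is at most $T|\mathcal F|$. In both cases of Lemma 4.4, therefore,
$$\sum_{i\in\mathcal H}(1-\bar y_i)\le\gamma|\mathcal F|.\tag{3}$$

In one draw, $\sum_{i\in\mathcal K}\bar x_{ij}$ is a sum of independent $[0,1]$ variables with mean $\ell_j\le(1-\epsilon/6)L$. By Bernstein's inequality, it exceeds $L$ with probability at most
$$\exp\Big(-\frac{(\epsilon L/6)^2}{2L}\Big)\le\frac{\epsilon}{2n}.$$
A draw thus succeeds with probability at least $1-\epsilon/2$. A successful draw is $L$-sparse by Lemma 4.2(c). Conditioning on success multiplies the expectation bounded in (3) by at most $1/(1-\epsilon/2)\le1+\epsilon$. □

Neither variant uses $\beta$ or $\tau$. The platform chooses the score it will tolerate, and the guarantees hold for all smaller honest levels at once.

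*Precision.* Prices may be rounded down to $O(\log(|\mathcal V|/\epsilon))$ significant bits after each change. This preserves (1) and the monotonicity of prices during step 2(b). It lowers $\ln\pi_j$ by at most $\eta^2/2$ per pass, which the factor $1+5\eta$ in Lemma 4.3 absorbs.

### 4.4. Implications: Bounding Fraud and Framing Together

COROLLARY 4.7. *Let $\beta>1$ and $L=(1+\epsilon)\beta\tau\ge1$. Let $\mathrm{OPT}$ be the fewest users whose removal leaves a $\tau$-sparse set. Then TOLLBOOTH-D bans at most $\frac{\beta}{\beta-1}\mathrm{OPT}$ users.*

PROOF. Apply Theorem 4.5 with an optimal removal set as $\mathcal F$. At most $|\mathcal F|+|\mathcal F|/(\beta-1)$ users are banned. □

FRAUDAR's type of fraud bound also survives. Consider a ring with $m_0$ accounts and $n_0$ customers, each customer receiving at least a fraction $\lambda$ of its edges from the ring. Customers then have degree at most $m_0/\lambda$. Under logarithmic weights, the ring's unbanned accounts retain at most
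$$L\,(m_0+n_0)\ln(m_0/\lambda+5)$$
edges to the customers, whatever camouflage they use. This is the calculation of Hooi et al. [2017, Theorem 4.5] applied to $\mathcal K$.

To choose $L$, suppose FRAUDAR reports score $\hat g$ on the graph before the attack, and the attack only adds fake accounts and edges from fake accounts. Added edges can only lower the column weights. So $\mathcal H$ is $2\hat g$-sparse, by FRAUDAR's factor-2 approximation [Hooi et al. 2017, Theorem 4.3]. Taking $L=\max\{1,4(1+\epsilon)\hat g\}$ gives $\beta\ge2$. Each fake account then costs at most one honest user under variant D. Under variant R, if $L$ is large enough, it costs at most $(1+\epsilon)(3-2\sqrt2)$ in expectation.

## 5. LOWER BOUNDS

This section answers three questions.

**Q1. Camouflage resistance:** Can FRAUDAR, or any camouflage-resistant policy, bound framing?

**Q2. Information:** Can any policy beat $\gamma(\beta)$?

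**Q3. Computation:** Can an efficient policy beat $1/(\beta-1)$ when $L$ is constant?

### 5.1. Q1. Camouflage Resistance Permits Unbounded Framing

For $N\ge2$ and $M\ge1$, define a graph $\Gamma$ as follows. The objects form disjoint groups $\mathcal B_1,\dots,\mathcal B_M$, each of size $N$. Honest user $u_r$ follows exactly the group $\mathcal B_r$. There are $N-1$ fake accounts, and they follow every object. The honest part is a union of disjoint stars, so it is 1-sparse.

THEOREM 5.1. *Fix a column weighting $h$ with values in $(0,1]$.*

(a) *On $\Gamma$, FRAUDAR returns the entire graph, with score at least $Nh(N)/2$.*

(b) *For every camouflage-resistant policy of level $L$, there is a labeling of the users of $\Gamma$ under which the expected number of honest users banned is at least*
$$\Big(1-\frac{2L}{Nh(N)}\Big)M.$$

PROOF. (a) Every object has degree $N$, so all weights equal $h(N)$. The ratio of edges to nodes is
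$$\rho=\frac{N^2M}{N-1+M+MN},$$
and $N/2\le\rho<N$.

Split each edge between its endpoints. A fake account takes the share $\rho/(MN)$ of each of its edges, an honest user takes $\rho/N$, and the object takes the rest. All shares lie strictly between 0 and 1. Every user receives $\rho$ in total. By symmetry and the definition of $\rho$, so does every object.

Since $\Gamma$ is connected, any nonempty proper subset $\mathcal S$ of the nodes receives a positive share of an edge leaving it. Hence $\mathcal S$ spans fewer than $\rho|\mathcal S|$ edges, and the entire graph is the unique maximizer of $g$. FRAUDAR returns the best set in its peeling sequence, which begins with the entire graph.

(b) Fix $M+N-1$ user labels. Choose distinct labels $u_1,\dots,u_M$ uniformly at random, and let the remaining labels form $\mathcal F$. Let $\Gamma_r$ be the graph with the same honest edges in which $\mathcal F$ follows only $\mathcal B_r$.

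In $\Gamma_r$, the set $\mathcal A_r=\mathcal F\cup\{u_r\}$ forms a complete $N\times N$ block with $\mathcal B_r$. If $k$ of its users are kept, they form with $\mathcal B_r$ a block of score
$$\frac{h(N)\,kN}{k+N}\ge\frac{h(N)\,k}2.$$
So $k\le2L/h(N)$.

The graph $\Gamma_r$ is determined by $(u_s)_{s\ne r}$. Given these labels, $u_r$ is uniform in $\mathcal A_r$. Thus $u_r$ is banned in $\Gamma_r$ with probability at least $1-2L/(Nh(N))$, averaged over the labeling and the policy.

Now regard $(\mathcal A_r,\mathcal B_r)$ as a fraud ring. The graph $\Gamma$ is obtained from $\Gamma_r$ by adding edges from members of this ring to objects outside $\mathcal B_r$. By Definition 3.2, the ban probability of $u_r$ in $\Gamma$ is at least its ban probability in $\Gamma_r$. Sum over $r$, and fix a labeling that attains the average. □

The number $M$ of victims is arbitrary. Fewer than $4L$ fake accounts frame half of them under unit weights, and $O(L\log(L+1))$ do so under logarithmic weights. Part (a) already applies to a single fake account.

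### 5.2. Q2. The Ratio $\gamma(\beta)$ Is Optimal

From here on, weights are 1 and $L$ is an integer. Put $D=L(L+1)+1$. We use two facts.

- (F1) If $L+1$ users follow $D$ common objects, they are not $L$-sparse, because $(L+1)D/(L+1+D)>L$.
- (F2) A set of users that gives every object at most $\tau$ followers is $\tau$-sparse, because its blocks have at most $\tau|\mathcal B|$ edges.

THEOREM 5.2. *Fix $\beta>1$. At honest level $L/\beta$, every policy of level $L$ has framing ratio at least $\gamma(\beta)-o(1)$ as $L\to\infty$. Every deterministic policy has ratio at least $\lfloor L/\beta\rfloor/L$. Both bounds hold on graphs with $O(L^2)$ nodes.*

PROOF. Let $k=\lfloor L/\beta\rfloor$, which we may assume is positive. Take the complete bipartite graph with $N>L$ users and $D$ objects. By (F1), at least $N-L$ users are banned. By (F2), any $k$ users may be the honest ones.

For a uniformly random honest set of size $k$, the expected number of honest bans is at least $k(N-L)/N$. The framing ratio is therefore at least
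$$\frac{k(N-L)}{N(N-k)}.$$
Take $N=\lceil zL/\beta\rceil$ with $z=\beta+\sqrt{\beta(\beta-1)}$. As $L\to\infty$, this bound tends to
$$\frac{z-\beta}{z(z-1)}=\frac1{(\sqrt\beta+\sqrt{\beta-1})^2}=\gamma(\beta).$$

For a deterministic policy, take $N=L+k$ and let $k$ of the banned users be the honest ones. There are then $L$ fake accounts. □

For fixed $\epsilon$ and large $L$, these graphs satisfy the hypothesis of Theorem 4.6. The upper and lower bounds thus meet in the same regime.

### 5.3. Q3. The Ratio $1/(\beta-1)$ Is Optimal in Polynomial Time

We use the following theorem of Guruswami and Lee [2018]. For all integers $Q,k\ge2$ and every $\zeta>0$, it is NP-hard to distinguish the following two cases for a $Qk$-uniform hypergraph.

- *Yes:* the vertices have a $k$-coloring in which every hyperedge contains each color at least $Q-1$ times.
- *No:* every vertex set containing at least a fraction $\zeta$ of the vertices contains a hyperedge.

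Vertex weights, where present in that result, are removed by the usual duplication of vertices.

THEOREM 5.3. *Fix $\beta>1$ and $\delta\in(0,1)$, and assume $\mathrm{NP}\ne\mathrm{RP}$. For infinitely many constants $L$, no randomized polynomial-time policy of level $L$ guarantees*
$$\mathbb E\,|\mathcal U\setminus\mathcal K|\le\Big(\frac\beta{\beta-1}-\delta\Big)|\mathcal F|$$
*at honest level $L/\beta$. In particular, none has framing ratio at most $1/(\beta-1)-\delta$.*

PROOF. Let $\alpha=\beta/(\beta-1)-\delta$. Choose positive integers $s<k$ with $s/k<1/\beta$ and $k/(k-s)>\alpha$. Define $\zeta>0$ by $2\zeta=1-\alpha(k-s)/k$. For every sufficiently large $Q$, the level $L=Qk-1$ satisfies
$$sQ+k-s\le L/\beta.$$

Given a $Qk$-uniform hypergraph, create one user per vertex. For each hyperedge, create $D$ objects followed by exactly its $L+1$ members. By (F1), a kept set never contains a hyperedge. In the No case, therefore, $|\mathcal K|<\zeta m$ always.

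In the Yes case, let $\mathcal H$ be the union of the $s$ largest color classes. Each hyperedge contains at most
$$Qk-(k-s)(Q-1)=sQ+k-s$$
members of $\mathcal H$. By (F2), $\mathcal H$ is $(L/\beta)$-sparse. Since $|\mathcal F|\le(k-s)m/k$, the assumed guarantee gives $\mathbb E|\mathcal K|\ge2\zeta m$. Hence $|\mathcal K|\ge\zeta m$ with probability at least $\zeta$.

This distinguishes the two cases with one-sided error, so NP = RP. The last claim follows because a policy with framing ratio $r$ bans at most $(1+r)|\mathcal F|$ users in expectation. □

The obstacle is computational. Appendix B shows that unlimited time achieves $1/\beta$ for integer $\beta$.

## 6. CONCLUSION

We asked how many honest users a fake account can get banned by a policy that removes all high-scoring blocks. Our findings are as follows.

- *Impossibility*: for unit or logarithmic weights, camouflage resistance for every member of a ring is incompatible with a finite framing ratio at honest levels of 1 or more.
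- *Optimal Rates*: the ratio is $(\sqrt\beta-\sqrt{\beta-1})^2$ asymptotically, when $L$ is large compared with $\log n$. For polynomial-time policies it is $1/(\beta-1)$ in the worst case over constant $L$, unless NP = RP.
- *Scalability*: one near-linear-time pricing scheme, with two budget rules, attains both rates up to factors $1+\epsilon$.

These results are theoretical. We have not run experiments, and the constants in the running time and in Theorem 4.6 are not optimized. We leave open the best randomized ratio for constant $L$ with unlimited time. We also leave open whether bounded framing is compatible with a weaker form of camouflage resistance, which only forbids a decrease in the *expected number* of ring members banned.

## APPENDIXES

### A. CAMOUFLAGE BY A SINGLE ACCOUNT

Theorem 5.1(b) uses camouflage that some ring members add on behalf of another. Here we show that framing can be bounded if we only require that no account benefit from its own edges. We assume that the weight of every potential edge is fixed in advance, for example from an earlier snapshot.

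THEOREM A.1. *Let $L\ge1$ and $\beta>1$, with rational parameters and rational weights fixed in advance. There is a deterministic polynomial-time policy of level $L$ whose framing ratio at honest level $L/\beta$ is at most $4\beta/(\beta-1)^2$. Under this policy, a banned user remains banned if she alone adds edges.*

PROOF. Let $\theta=(\beta+1)/(2\beta)$. For $\mathcal A\subseteq\mathcal U$, define
$$\Phi(\mathcal A)=\max\Big\{\sum_{i\in\mathcal A}y_i:\ y\in[0,1]^{\mathcal A},\ \ \sum_{i\in\mathcal A}y_i\phi_i(\mathcal B)\le\theta L|\mathcal B|\ \text{ for all }\mathcal B\subseteq\mathcal W\Big\}.$$
Each $\phi_i$ is supermodular. The constraints can therefore be separated by submodular minimization, and $\Phi$ is computable in polynomial time. Keep user $i$ if and only if
$$\Delta_i=\Phi(\mathcal U)-\Phi(\mathcal U\setminus\{i\})\ge\theta.$$

*Own edges.* Adding edges at $i$ can only increase $\phi_i$. This cannot increase $\Phi(\mathcal U)$, and it leaves $\Phi(\mathcal U\setminus\{i\})$ unchanged. So a banned user stays banned.

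*Level.* Let $y$ be optimal for $\mathcal U$. Dropping coordinate $i$ shows that $\Delta_i\le y_i$. Kept users thus have $y_i\ge\theta$, so $\sum_{i\in\mathcal K}\phi_i(\mathcal B)\le L|\mathcal B|$ for all $\mathcal B$. Lemma 4.1 shows that $\mathcal K$ is $L$-sparse.

*Framing.* Let $\mu_{\mathcal B}\ge0$ be optimal dual multipliers. Put $q_i=\sum_{\mathcal B}\mu_{\mathcal B}\phi_i(\mathcal B)$ and $\Pi=\sum_{\mathcal B}\mu_{\mathcal B}|\mathcal B|$. Strong duality gives
$$\Phi(\mathcal U)=\theta L\Pi+\sum_i(1-q_i)_+.$$
Using the same multipliers for $\mathcal U\setminus\{i\}$ gives $\Delta_i\ge1-q_i$. Hence every banned user has $q_i>1-\theta$.

Complementary slackness gives $\theta L\Pi=\sum_iy_iq_i$, and $q_i\le1$ whenever $y_i>0$. Lemma 4.1 gives $\sum_{i\in\mathcal H}q_i\le(L/\beta)\Pi$. Therefore
$$\theta\beta\sum_{i\in\mathcal H}q_i\le\sum_iy_iq_i\le\sum_{i\in\mathcal H}q_i+|\mathcal F|.$$
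The number of honest bans is thus at most
$$\frac{|\mathcal F|}{(1-\theta)(\theta\beta-1)}=\frac{4\beta}{(\beta-1)^2}\,|\mathcal F|.\qquad\square$$

### B. DETERMINISTIC POLICIES WITH UNLIMITED TIME

THEOREM B.1. *For every integer $\beta\ge2$, some deterministic policy of level $L$ has framing ratio at most $1/\beta$ at honest level $\tau=L/\beta$. For unit weights and integer $\tau$, this is optimal.*

PROOF. Choose disjoint $\tau$-sparse sets $\mathcal K_1,\dots,\mathcal K_\beta$ whose union $\mathcal K$ is as large as possible. Summing the inequalities of Lemma 4.1 over these sets shows that $\mathcal K$ is $L$-sparse.

Replace $\mathcal K_s$ by the users of $\mathcal H$ that lie in none of the other sets. This is another valid choice. It gains $|\mathcal H\setminus\mathcal K|$ users and loses $|\mathcal K_s\cap\mathcal F|$. By maximality, $|\mathcal H\setminus\mathcal K|\le|\mathcal K_s\cap\mathcal F|$. Summing over $s$ gives $\beta|\mathcal H\setminus\mathcal K|\le|\mathcal F|$. Optimality follows from Theorem 5.2. □
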